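\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\vr{\mathbf{r}}
\def\vs{\mathbf{s}}
\def\local{\mathrm{local}}

\title{Local Multi-Agent Reward Assignment via a Single Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collaborative Q-learning (CollaQ) rests on a theorem of Zhang et al.\ (2020): an agent can compute its share of a nearly optimal reward assignment from the states of nearby agents. The original proof uses three lemmas, four intermediate assignments and a six-step comparison. We give a three-paragraph proof with one intermediate assignment and no induction. It erases the entries that link a neighborhood to the rest of the team, and optimizes what remains. The same argument improves the optimality gap from $(\gamma^C+\gamma^D)R_{\max}MK$ to $\max(\gamma^C,\gamma^D)R_{\max}M$, which does not involve the number of agents $K$.
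\end{abstract}

\section{Introduction}
In cooperative multi-agent reinforcement learning (MARL), agents often have to act without seeing the whole team. \citet{zhang2020} model collaboration as a division of the external reward into individual rewards, after which each agent solves its own control problem. The best division depends on the states of all agents. Their main theorem says that an agent can choose its own share from local information at little cost to the team.

In this paper, we give a simpler proof of that theorem. The \emph{key} step is to truncate \emph{before} optimizing. We forbid local agents to hold remote rewards, and remote agents to hold local rewards. Then \textbf{(1)} the problem splits into two independent blocks, one of which is entirely local, and \textbf{(2)} little value is lost, since a forbidden reward could only have been collected late.

\textbf{Related Works.} The only earlier proof we know is in Appendix F of \citet{zhang2020}. It derives a sensitivity bound for the optimal value by backward induction on the Bellman equation, changing one reward entry at a time. It then transfers rewards from remote to local agents, truncates the result, solves a problem for the local agents over all sites, truncates that solution too, and glues two pieces together. The model, the constants $C,D$ and the block-diagonal shape of the final assignment are theirs. Our proof needs no Bellman equation, no transfer and no second truncation, and it invokes no outside result.

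\section{Local Multi-Agent Reward Assignment}
\textbf{Basic Setting.} We use the model of \citet{zhang2020}. Agent $j\in\{1,\dots,K\}$ starts at state $s_j$ of its own finite Markov decision process, with horizon $H$ and discount $0<\gamma<1$. A \emph{site} is a state-action pair $z=(x,a)$ with external reward $r_e(z)>0$; a terminal reward is a site with a dummy action. There are $M$ sites. A \emph{reward assignment} is a nonnegative $M\times K$ matrix $R=[\vr_1,\dots,\vr_K]$. It pays agent $j$ the amount $r_j(z)$ at site $z$, and nothing away from the sites. The agent's optimal value is
\[
V_j(s_j;\vr_j)=\max_\pi\ \mathbb{E}_\pi\Big[\sum_{t=0}^{H}\gamma^t r_j(x_t,a_t)\ \Big|\ x_0=s_j\Big],
\]
where $\pi$ ranges over the finitely many deterministic policies. Given weights $w_j(z)\ge0$, the team solves
\begin{equation}\label{eq:objective}
\max_{R\ge 0}\ J(R):=\sum_{j=1}^K V_j(s_j;\vr_j)
\qquad\text{s.t.}\quad \sum_{j=1}^K w_j(z)\,r_j(z)\le r_e(z)\ \text{ for every site }z.
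\end{equation}
Let $R_{\max}$ be the largest entry that a feasible assignment can have. We take it to be finite, since otherwise the original bound is empty. The feasible set is then compact and $J$ is continuous, so all maxima below are attained. We write $R^*$ for an optimal assignment and $\|R^*\|_1$ for the sum of its entries.

\subsection{Basic Assumption}
\begin{assumption}\label{as:once}
No site occurs twice on one trajectory of an agent.
\end{assumption}
This is implied by the finite-horizon convention of \citet{zhang2020}: in the proof of their Lemma 2, each state-action pair belongs to a single time step. We make it explicit because their bound is false without it. Sec.~\ref{sec:chain} shows this, and also gives the bound for repeatable rewards.

\subsection{Near-Optimal Rewards from Local Observations}
Let $d_j(x)$ be the least number of steps in which agent $j$ can reach $x$ from $s_j$ with positive probability. For a site $z=(x,a)$, put $d_j(z)=d_j(x)$. An empty minimum is $\infty$, and $\gamma^\infty=0$.

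Agent $i$ observes $\vs_i^\local=(s_j)_{j\in L_i}$, where $L_i\ni i$ is any set of agents. These agents are \emph{local} and the others are \emph{remote}. For a radius $C\ge0$, define as in the original paper
\begin{equation}\label{eq:CD}
M_i^\local=\bigcup_{j\in L_i}\{x: d_j(x)\le C\},
\qquad
D=\min_{x\in M_i^\local}\ \min_{j\notin L_i}\ d_j(x).
\end{equation}
A site is \emph{local} if its state lies in $M_i^\local$, and \emph{remote} otherwise. The dynamics, weights, external rewards and $C$ are fixed data of the problem.

\begin{theorem}\label{thm:main}
Fix an agent $i$ and let $T=\min(\lfloor C\rfloor+1,\,D)$. There is a vector $\hat\vr_i$ such that (1) $\hat\vr_i$ is a function of $\vs_i^\local$ alone, and (2) whatever the remote states are, $\hat\vr_i$ is column $i$ of a feasible assignment $\hat R$ with
\begin{equation}\label{eq:gap}
J(\hat R)\ \ge\ J(R^*)-\gamma^T\|R^*\|_1.
\end{equation}
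In particular, since $\gamma^T\le\max(\gamma^C,\gamma^D)$ and $R^*$ has $MK$ entries,
\begin{equation}\label{eq:original}
J(\hat R)\ \ge\ J(R^*)-(\gamma^C+\gamma^D)R_{\max}MK.
\end{equation}
\end{theorem}
With Eqn.~\ref{eq:original}, this is Theorem 1 of \citet{zhang2020}. The whole proof is in Appendices~\ref{app:lemma} and~\ref{app:main}, and it uses nothing from the rest of the main text.

\textbf{Removing the Factor $K$.} All weights at sites are positive, because $R_{\max}<\infty$. Giving all of site $z$ to agent $j$ is feasible, so $r_e(z)/w_j(z)\le R_{\max}$. Therefore
\[
\sum_j r_j^*(z)\ \le\ \frac{R_{\max}}{r_e(z)}\sum_j w_j(z)\,r^*_j(z)\ \le\ R_{\max}.
\]
Summing over sites gives $\|R^*\|_1\le R_{\max}M$, so the gap is at most $\gamma^TR_{\max}M$.

\textbf{Limitation.} As in the original theorem, the matrix $\hat R$ is built for one agent $i$. The columns chosen by different agents need not be feasible together. They can be made so if the agents share a lower bound on $D$.

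\begin{theorem}\label{thm:all}
Fix a constant $D_0\ge0$ and let $T=\min(\lfloor C\rfloor+1,\,D_0)$. There are maps $\vs_i^\local\mapsto\hat\vr_i$, for $i=1,\dots,K$, with the following property. Whenever $D\ge D_0$ in Eqn.~\ref{eq:CD} for every agent, the matrix $\hat R=[\hat\vr_1,\dots,\hat\vr_K]$ is feasible and satisfies Eqn.~\ref{eq:gap}.
\end{theorem}

\section{Examples on a Chain}\label{sec:chain}
Take two agents with unit weights and a single action, an integer $C$, and a horizon $H>C$. Both agents move on the chain
\[
y_{C+1}\to y_C\to\dots\to y_0\to\dagger,
\]
where $\dagger$ is absorbing. The only site is at $y_0$ and has external reward $1$, so $M=R_{\max}=1$. Let $L_1=\{1\}$, $s_1=y_{C+1}$ and $s_2\in\{y_0,\dagger\}$. For either choice of $s_2$, agent $1$ has $D=\infty$.

Let $u<v$ be the values of a unit reward at $y_0$, seen from $y_{C+1}$ and from $y_0$ respectively. A local rule gives agent $1$ the same share $p\in[0,1]$ for both choices of $s_2$. Its gap is $(1-p)u$ if $s_2=\dagger$, and at least $p(v-u)$ if $s_2=y_0$. Comparing $p$ with $u/v$ shows that one of the two gaps is at least $u(1-u/v)$.

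\textbf{Sharpness.} Here $u=\gamma^{C+1}$ and $v=1$. Every local rule thus has worst-case gap at least $\gamma^{C+1}(1-\gamma^{C+1})$, while our upper bound is $\gamma^{C+1}$. The ratio tends to $1$ as $C\to\infty$.

\textbf{Repeatable Rewards.} Now replace the arrow $y_0\to\dagger$ by a loop at $y_0$, which violates Assumption~\ref{as:once}. Take $\gamma=0.9$ and $C=2$. As $H\to\infty$ we have $u\to7.29$ and $v\to10$, so $u(1-u/v)>1.97$ for large $H$. Eqn.~\ref{eq:original} allows a gap of only $1.62$, so the assumption cannot be dropped. Without it, our proofs still give Eqn.~\ref{eq:gap} with $\gamma^T/(1-\gamma)$ in place of $\gamma^T$. The only change is in Lemma~\ref{lem:erase}, where the visits to an erased site now have total discount at most $\sum_{t\ge T}\gamma^t$.

\section{Related Work}
The principle that discounting makes distant events negligible is well known. It underlies the exponential decay property of \citet{qu2022} for networked MARL. \citet{deweese2024} apply it to moving agents through their Dependence Time Lemma. They also group agents into connected components, as we do for Theorem~\ref{thm:all}.

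Deleting the links between parts of a problem and solving each part exactly is a classical approximation method, used for example by \citet{baker1994}. The closest instance we know in MARL is due to \citet{wang2026}. They delete cross-team rewards in a locally interacting multi-agent decision process, solve the teams separately, and compare returns under an unchanged policy. These works study other models. Our contribution is to apply these standard ideas to the entries of the assignment matrix, where they replace the original argument.

\section{Conclusion}
In this work, we prove the locality theorem behind CollaQ with one comparison: the best block-diagonal assignment is at least as good as the block-diagonal part of the optimum. This comparison also removes the factor $K$ from the gap. Given a common lower bound on $D$, it yields one assignment that is local for all agents at once.

\begin{thebibliography}{5}
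\bibitem[Baker(1994)]{baker1994}
Brenda S. Baker.
Approximation algorithms for NP-complete problems on planar graphs.
\emph{Journal of the ACM}, 41(1):153--180, 1994.

\bibitem[DeWeese and Qu(2024)]{deweese2024}
Alex DeWeese and Guannan Qu.
Locally interdependent multi-agent MDP: Theoretical framework for decentralized agents with dynamic dependencies.
In \emph{ICML}, 2024. arXiv:2406.06823.

\bibitem[Qu et~al.(2022)]{qu2022}
Guannan Qu, Adam Wierman, and Na Li.
Scalable reinforcement learning for multi-agent networked systems.
\emph{Operations Research}, 2022. arXiv:1912.02906.

\bibitem[Wang et~al.(2026)]{wang2026}
Xiangwu Wang, Chengwei Cao, and Hongyuan Tang.
Reachability-certified subteam decomposition for locally interacting multi-agent MDPs.
arXiv:2609.08366, 2026.

\bibitem[Zhang et~al.(2020)]{zhang2020}
Tianjun Zhang, Huazhe Xu, Xiaolong Wang, Yi Wu, Kurt Keutzer, Joseph E. Gonzalez, and Yuandong Tian.
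Multi-agent collaboration via reward attribution decomposition.
arXiv:2010.08531, 2020.
\end{thebibliography}

\appendix
\section{Proofs and Lemma}

\subsection{Lemma}\label{app:lemma}
\begin{lemma}\label{lem:erase}
Let $F$ be a set of matrix positions $(z,j)$, each with $d_j(z)\ge T$. If $\hat R$ maximizes $J$ among the feasible assignments that vanish on $F$, then $J(\hat R)\ge J(R^*)-\gamma^T\|R^*\|_1$.
\end{lemma}
\begin{proof}
Erase the entries of $R^*$ in $F$, that is, set them to zero. The result $R^0$ is feasible and vanishes on $F$, so $J(\hat R)\ge J(R^0)$. Let agent $j$ follow a policy that is optimal for $\vr_j^*$, but pay it according to $\vr_j^0$. It meets each site erased from its column at most once, and never before step $T$. Its return therefore falls by at most $\gamma^T\sum_z r_j^*(z)$ on every trajectory. Since $V_j(s_j;\vr_j^0)$ is at least the expected return of this policy,
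\[
V_j(s_j;\vr_j^0)\ \ge\ V_j(s_j;\vr_j^*)-\gamma^T\sum_z r_j^*(z).
\]
Summing over $j$ proves the claim.
\end{proof}

\subsection{Thm.~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $F$ consist of the positions that pair a local agent with a remote site, or a remote agent with a local site. By Eqn.~\ref{eq:CD}, the first kind have $d_j(z)\ge\lfloor C\rfloor+1$ and the second kind have $d_j(z)\ge D$. So Lemma~\ref{lem:erase} applies, and it remains to choose a maximizer whose column $i$ depends only on $\vs_i^\local$.

With local sites and local agents listed first, the assignments that vanish on $F$ are those of the form
\[
\begin{pmatrix}A&0\\0&B\end{pmatrix}.
\]
Each constraint in Eqn.~\ref{eq:objective} involves one row, and each term of $J$ involves one column. Hence $A$ and $B$ can be optimized separately. The problem for $A$ is Eqn.~\ref{eq:objective} restricted to the local agents and local sites, so it is determined by $\vs_i^\local$. Take its lexicographically first maximizer as $A$, and take any optimal $B$. Since $i\in L_i$, column $i$ of the resulting $\hat R$ is a column of $A$ padded with zeros, and so is a function of $\vs_i^\local$ alone.
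\end{proof}

\subsection{Thm.~\ref{thm:all}}
\begin{proof}
Form the bipartite graph that joins agent $j$ to site $z$ when $d_j(z)<T$, and let $F$ be the set of unjoined pairs. An assignment that vanishes on $F$ has one block for each connected component. As above, the blocks can be optimized separately. Take the lexicographically first maximizer in each block. The resulting $\hat R$ is feasible, and it satisfies Eqn.~\ref{eq:gap} by Lemma~\ref{lem:erase}.

Fix $i$. A site joined to an agent in $L_i$ is within distance $C$ of that agent, so it is local for $i$. Its distance from every agent outside $L_i$ is then at least $D_0\ge T$, so it is joined to none of them. The component of $i$ is therefore unchanged when the agents outside $L_i$ are deleted. Agent $i$ can thus build the graph from $\vs_i^\local$ alone, solve the block of its own component, and read off $\hat\vr_i$.
\end{proof}

\end{document}
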